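# Sharpness of the multivariate Jackson-type inequality for neural networks with spline or rational activation functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for approximation on $[0,1]^d$, $d\ge2$, by neural networks with one hidden layer of $n$ neurons and unrestricted weights. The activation function may be a piecewise polynomial with finitely many pieces, a rational function without real poles, or the arctangent. For these activations and $2\le p\le\infty$, the worst-case $L_p$ error for functions of smoothness $r$ is at least $cn^{-r/d}$. This removes the logarithm from the known bound $c(n\log n)^{-r/d}$, and shows that the Jackson-type inequality for Heaviside and ReLU$^k$ networks has the exact order. The hard functions are explicit and depend only on the distance to a point. For such functions, the earlier lower bounds had order $n^{-r/(d-1)}$.

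**Keywords:** Neural networks; Jackson-type inequality; Lower bound; Radial function; Exponential sum

## 1. Introduction

A feed-forward neural network (FNN) with one hidden layer and activation function $\sigma$ computes
$$N(x)=c_0+\sum_{i=1}^n c_i\,\sigma(a_i\cdot x+b_i),\qquad a_i\in\mathbf R^d,\quad b_i,c_i\in\mathbf R. \tag{1.1}$$
The density problem for these functions is well understood [1,2]. The complexity problem asks how the error on $\mathbf I^d=[0,1]^d$ depends on $n$. A Jackson-type inequality bounds this error by $C\omega(f,n^{-1/d})$, where $\omega$ is the modulus of continuity of the target $f$.

Chen [3] proved such an inequality for bounded sigmoidal $\sigma$ and $d=1$, and asked about $d\ge2$. Lin, Rong and Xu [4] obtained it in every dimension for the modified networks
$$c_0+\sum_{i=1}^n c_i\,\sigma\big(a_i(\overline d(x,u)-\overline d(v_i,u))\big). \tag{1.2}$$
Here $\overline d$ is a partition-based distance: on each cell of a partition, it is the Euclidean distance to the center of that cell plus a constant. Two questions arise from their theorem. Can the ordinary networks (1.1), whose directions are all free, improve on the order $\omega(f,n^{-1/d})$? And how many ordinary neurons does it take to replace neurons that are fed with a distance?

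For (1.1), upper bounds of order $n^{-r/d}$ for smoothness $r$ were proved in $L_2$ by Petrushev [5]. Mao, Siegel and Xu [6] proved them for $\sigma(t)=t_+^k$, $2\le p\le\infty$ and $r\le k+(d+1)/2$. The known lower bounds come from counting sign patterns and have order $(n\log n)^{-r/d}$; see Maiorov and Meir [7], Goebbels [8], and [6].

Radial functions form too small a class for this counting argument. For them, the known lower bound is $n^{-r/(d-1)}$, which holds for arbitrary ridge functions [9,10]. Oscillating radial functions also appear in the depth separation theorem of Eldan and Shamir [11]. The Radon transform yields further lower bounds when the weights are constrained [12,13], but such bounds do not exclude cancellation between very large weights.

In this paper we answer both questions for piecewise polynomial, rational and arctangent activations, in $L_p$ with $2\le p\le\infty$. We show that $cK^d$ neurons are needed to approximate $\cos(K|x-u|)$ within a fixed small error, whatever the weights. This closes the logarithmic gap for the full smoothness classes, and improves the bound for radial functions by a power of $n$. The proof constructs a transform that turns every network into a limit of exponential sums with $O(n)$ terms. We then apply an inequality for exponential sums that does not involve their coefficients. That inequality is a multivariate form of a known Nikolskii-type inequality; see Borwein and Erdélyi [14]. The transform rests on Dirichlet's classical integral [15].

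Section 2 constructs the transform. Section 3 states and proves the main results. Section 4 gives two examples, and Section 5 concludes.

## 2. Construction of test functions

Throughout, $d\ge2$, and $\mathcal N_n^\sigma$ is the set of functions (1.1). Positive constants $c,C$ may depend on fixed data, such as $d$ and $\sigma$. They never depend on $n$, on the frequency $K$, or on the weights of a network.

**Definition 1.** A locally bounded Borel function $\sigma:\mathbf R\to\mathbf R$ is *admissible* if, for some integer $q\ge1$, the distribution $\sigma^{(q)}$ is a finite linear combination of Dirac masses, fractions $(t-\zeta)^{-1}$ with $\zeta\in\mathbf C\setminus\mathbf R$, and derivatives of these.

Every piecewise polynomial with finitely many pieces is admissible. This includes the Heaviside function $t_+^0$, the ramp function and all powers $t_+^k$, $k\in\mathbf N$. The arctangent and all rational functions without real poles are also admissible. If $q$ satisfies the definition, so does every larger integer. We fix an admissible $\sigma$ and such a $q$.

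There is an integer $\nu=\nu(\sigma,q)$ such that, in the sense of distributions,
$$\sigma^{(q)}=\lim_{l\to\infty}R_l,\qquad R_l(t)=\sum_{j=1}^{\nu}\frac{\gamma_{lj}}{t-\zeta_{lj}},\qquad \gamma_{lj}\in\mathbf C,\quad\zeta_{lj}\notin\mathbf R. \tag{2.1}$$
Indeed, a Dirac mass is a limit of Poisson kernels, each of which is a sum of two fractions. Moreover, if $R_l\to S$, then $l(R_l(\cdot+1/l)-R_l)\to S'$, so each differentiation at most doubles the number of fractions.

We work on the simplex
$$\Delta=\{x\in\mathbf R^d:\ x_0,x_1,\dots,x_d>0\},\qquad x_0:=1-x_1-\dots-x_d.$$
Put
$$\beta=\frac1{d+1},\qquad w(x)=x_0x_1\cdots x_d,\qquad y_j=\log\frac{x_j}{x_0}\quad(1\le j\le d).$$
The map $x\mapsto y$ is a diffeomorphism of $\Delta$ onto $\mathbf R^d$. It satisfies $\partial x_i/\partial y_j=x_i\delta_{ij}-x_ix_j$ for $1\le i,j\le d$, and
$$dx=w\,dy,\qquad x_j^{-1}\le(d+1)e^{2|y|}\quad(0\le j\le d). \tag{2.2}$$
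We write $\check g(y)=\int g(s)e^{is\cdot y}ds$ and denote the inverse operation by $F\mapsto\hat F$. Also, $\mathbf 1=(1,\dots,1)$ and $\partial_1=\partial/\partial x_1$.

For a frequency vector $s\in\mathbf C^d$, put $s_0=-(s_1+\dots+s_d)$ and
$$m(s)=\frac{e^{\pi s_0}}{\prod_{j=0}^d\Gamma(\beta+is_j)},\qquad B(s)=\frac{\prod_{j=1}^d\Gamma(\beta+is_j)}{\Gamma(1-\beta-is_0)}.$$
The function $m$ is entire. For $K\ge4$, let
$$Q_K=[K/2,3K/2]^d,\qquad Q_K'=[3K/4,5K/4]^d.$$

**Lemma 1.** *(a) For $\tau\in Q_K$, $s\in\mathbf R^d$ and $\eta$ in a fixed bounded subset of $\mathbf R^d$,*
$$|m(\tau+s+i\eta)|\le CK^{(d-1)/2}e^{C|s|},\qquad |B(\tau)|\le CK^{-(d-1)/2}.$$

*(b) Put $\kappa=e^{i\pi\beta}/(2\pi i)$ and $v_j(\tau)=\log\big(\tau_j/(\tau_1+\dots+\tau_d)\big)$. For each fixed $s\in\mathbf R^d$,*
$$\sup_{\tau\in Q_K}\big|B(\tau)m(\tau+s)-\kappa e^{-is\cdot v(\tau)}\big|\to0\qquad(K\to\infty).$$

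**Proof.** By Stirling's formula, $|\Gamma(a+it)|\asymp|t|^{a-1/2}e^{-\pi|t|/2}$ for bounded real $a$ and real $|t|\ge1$. This gives the bound for $B$.

Suppose $|s|\le K/4$, and put $t=\tau+s$. Then $|t_j|\asymp K$ for $0\le j\le d$, and $\sum_{j=0}^d|t_j|=-2t_0$. Since $\sum_{j=0}^d\eta_j=0$,
$$\prod_{j=0}^d|\Gamma(\beta-\eta_j+it_j)|\asymp K^{-(d-1)/2}e^{\pi t_0}.$$
This proves the bound for $m$ in this case. If $|s|>K/4$, use $|\tau+s|\le C|s|$ and the estimate $|1/\Gamma(a+it)|\le Ce^{2|t|}$, valid for all real $t$.

For (b), the reflection formula gives
$$B(\tau)m(\tau)=\pi^{-1}e^{\pi\tau_0}\sin(\pi\beta+i\pi\tau_0)\to\kappa.$$
Stirling's formula also gives, uniformly on $Q_K$ and with principal branches,
$$\frac{m(\tau+s)}{m(\tau)}=(1+o(1))\,e^{\pi s_0}\prod_{j=0}^d(i\tau_j)^{-is_j}=(1+o(1))\,e^{-is\cdot v(\tau)}.$$
Here we used $\arg(i\tau_j)=\pi/2$ for $j\ge1$ and $\arg(i\tau_0)=-\pi/2$. ∎

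For $\tau\in Q_K$, define
$$\Psi_\tau(y)=K^{-(d-1)/2}\int_{\mathbf R^d}e^{-|s-\tau|^2}m(s)e^{is\cdot y}\,ds.$$
Our test functions are
$$H_\tau(x)=w(x)^{\beta-1}\Psi_\tau(y(x))\quad(x\in\Delta),\qquad H_\tau(x)=0\quad(x\notin\Delta).$$
For $g\in L_2(Q_K)$, write $\Psi[g]=\int g(\tau)\Psi_\tau\,d\tau$ and $H[g]=\int g(\tau)H_\tau\,d\tau$.

**Lemma 2.** *(a) $H_\tau\in C^\infty(\mathbf R^d)$. For fixed $K$, each of its derivatives is bounded uniformly in $\tau\in Q_K$.*

*(b) For every integer $j\ge0$, we have $\|\partial_1^jH[g]\|_{L_2(\Delta)}\le C_jK^j\|g\|_{L_2(Q_K)}$.*

*(c) If $a\in\mathbf R^d$ and $b\in\mathbf C\setminus\mathbf R$, then there are $\gamma\in\mathbf C$ and $\xi\in\mathbf C^d$ such that*
$$\int_\Delta\frac{H_\tau(x)}{a\cdot x+b}\,dx=\gamma e^{\xi\cdot\tau}\qquad(\tau\in Q_K).$$

**Proof.** Fix a multi-index $\mu$ and $\eta\in\mathbf R^d$. By Lemma 1(a), we may shift the contour from $s$ to $s+i\eta$. This gives
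$$e^{\eta\cdot y}\partial^\mu\Psi_\tau(y)=\int G(s,\tau)e^{is\cdot y}ds,$$
where
$$G(s,\tau)=K^{-(d-1)/2}(is-\eta)^\mu\, e^{-\sum_{j=1}^d(s_j+i\eta_j-\tau_j)^2}\,m(s+i\eta).$$
The same lemma shows that $|G(s,\tau)|\le CK^{|\mu|}e^{-|s-\tau|^2/2}$. Take for $\eta$ large positive and negative multiples of the coordinate vectors. For every $A>0$ we obtain
$$|\partial^\mu\Psi_\tau(y)|\le C_{A,\mu}K^{|\mu|}e^{-A|y|},\qquad \big\|e^{A|y|}\partial^\mu\Psi[g]\big\|_2\le C_{A,\mu}K^{|\mu|}\|g\|_2.$$
The second estimate uses Plancherel's theorem and Young's inequality.

By (2.2), each $x$-derivative of $y$ or of $w^{\beta-1}$ is $O(e^{C|y|})$. The chain rule therefore gives (b). It also shows that every derivative of $H_\tau$ vanishes at $\partial\Delta$ faster than any power of the distance to $\partial\Delta$. This gives (a).

For (c), multiply $a\cdot x+b$ by $i$ or $-i$ to obtain a function $\ell(x)=\sum_{j=0}^dz_jx_j$ with all $\operatorname{Re}z_j>0$. For real $s$, the numbers $\alpha_j=\beta+is_j$, $0\le j\le d$, have sum $1$. Substitute $t=r(x_0,\dots,x_d)$ in
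$$\int_{(0,\infty)^{d+1}}\prod_{j=0}^d t_j^{\alpha_j-1}e^{-z_jt_j}\,dt$$
and integrate in $r$. Since $e^{is\cdot y}=\prod_{j=0}^dx_j^{is_j}$, we get Dirichlet's formula
$$\int_\Delta\frac{w^{\beta-1}e^{is\cdot y}}{\ell(x)}\,dx=\prod_{j=0}^d\Gamma(\beta+is_j)\,z_j^{-\beta-is_j}.$$
Multiplication by $m(s)$ cancels the Gamma factors and leaves a constant times $e^{\xi\cdot s}$. The convolution of this exponential with a Gaussian is a constant times $e^{\xi\cdot\tau}$. All the integrals converge absolutely, so Fubini's theorem proves (c). ∎

For $f\in L_2(\Delta)$, define the transform
$$Tf(\tau)=K^{-q}\int_\Delta f\,\partial_1^qH_\tau\,dx,\qquad\tau\in Q_K.$$
We write $\|Tf\|$ for its norm in $L_2(Q_K)$. Lemma 2 and duality give
$$\|Tf\|\le C\|f\|_{L_2(\Delta)},\qquad \|Tf\|\le CK^{-q}\|\partial_1^qf\|_{L_2(\Delta)}. \tag{2.3}$$
The second inequality is for $f$ smooth near $\overline\Delta$, and follows by integration by parts.

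The next lemma is the only place where the number of neurons enters.

**Lemma 3.** *If $N\in\mathcal N_n^\sigma$ and $g\in L_2$ is supported in $Q_K'$, then*
$$\Big|\int TN(\tau)g(\tau)\,d\tau\Big|\le C\Big(\frac n{K^d}\Big)^{1/2}\|\check g\|_\infty\,\|TN\|. \tag{2.4}$$

**Proof.** Let $V$ be the span of $L$ exponentials $e^{\xi\cdot\tau}$ with $\xi\in\mathbf C^d$. We first show that
$$|P(0)|^2\le\frac L{R^d}\int_{[-R,R]^d}|P|^2\qquad(P\in V,\ R>0). \tag{2.5}$$
Let $(e_j)$ be an orthonormal basis of $V$ in $L_2(U)$, where $U=[-R/2,R/2]^d$. Since $\int_U\sum_j|e_j|^2\le L$, some $t\in U$ satisfies $\sum_j|e_j(t)|^2\le L/R^d$. The translate $P(\cdot-t)$ belongs to $V$. Evaluating it at $t$ and using the Cauchy–Schwarz inequality gives (2.5).

For $P\in V$, the function $P_g(t)=\int P(\tau+t)g(\tau)d\tau$ also belongs to $V$. Its values on $[-K/4,K/4]^d$ involve only the values of $P$ on $Q_K$. By Plancherel's theorem, its $L_2$ norm on that cube is at most $\|\check g\|_\infty\|P\|_{L_2(Q_K)}$. Applying (2.5) to $P_g$ yields
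$$\Big|\int Pg\Big|\le\Big(\frac{4^dL}{K^d}\Big)^{1/2}\|\check g\|_\infty\|P\|_{L_2(Q_K)}. \tag{2.6}$$

Now fix $K$ and $N$. The transform $T$ annihilates constants. For a neuron with inner weight $a\ne0$, set
$$h_\tau(t)=|a|^{-1}\int_{a\cdot x+b=t}H_\tau\,dS.$$
By Lemma 2(a), the functions $h_\tau$, $\tau\in Q_K$, form a bounded set of test functions on $\mathbf R$. If $a^{(1)}$ is the first coordinate of $a$, then
$$\int\sigma(a\cdot x+b)\,\partial_1^qH_\tau\,dx=(-a^{(1)})^q\langle\sigma^{(q)},h_\tau\rangle=(-a^{(1)})^q\lim_{l\to\infty}\int R_l(a\cdot x+b)H_\tau\,dx.$$
By the Banach–Steinhaus theorem, the last integrals are bounded uniformly in $l$ and $\tau$. By (2.1) and Lemma 2(c), each is a sum of at most $\nu$ exponentials in $\tau$.

Thus $TN$ is a bounded pointwise limit on $Q_K$ of exponential sums with at most $\nu n$ terms. Passing to the limit in (2.6) proves (2.4). ∎

It remains to find a function $g$ that detects a curved wave and has bounded $\check g$.

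**Lemma 4.** *Let $\rho$ be real and $C^\infty$ near $\overline\Delta$. Suppose that $\nabla\rho(\beta\mathbf 1)=\beta^{-2}\mathbf 1$, and that the Hessian of $\rho$ at $\beta\mathbf 1$ is nondegenerate on $\mathbf 1^\perp$. Then there are functions $g_K$ supported in $Q_K'$ and a complex number $c_*\ne0$ such that*
$$\|g_K\|_2+\|\check g_K\|_\infty\le C, \tag{2.7}$$
*and, for every fixed real $\lambda$,*
$$\lim_{K\to\infty}\int T(e^{-i\lambda K\rho})\,g_K\,d\tau=\begin{cases}c_*,&\lambda=1,\\0,&\lambda\ne1.\end{cases} \tag{2.8}$$

**Proof.** Put $\varphi(y)=\rho(x(y))$. The point $x=\beta\mathbf 1$ corresponds to $y=0$, and $\nabla\varphi(0)=\mathbf 1$. Choose nonnegative functions $\chi\in C_c^\infty((3/4,5/4)^d)$ and $\psi\in C_c^\infty(\mathbf R^d)$ with $\chi(\mathbf 1)=\psi(0)=1$. Define
$$F=\psi e^{iK\varphi},\qquad g_K(\tau)=K^{(d-1)/2}\chi(\tau/K)B(\tau)\hat F(\tau).$$

We take the support of $\psi$ so small that $\partial_1\rho>0$ on the corresponding subset of $\Delta$, and that
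$$\sup_\Pi\Big|\int_{\Pi\cap\Delta}w^{\beta-1}\psi(y(x))e^{iK\rho(x)}\,dS\Big|\le CK^{-(d-1)/2}, \tag{2.9}$$
where $\Pi$ ranges over all affine hyperplanes. To obtain (2.9), let $\Pi_*=\beta\mathbf 1+\mathbf 1^\perp$. The restriction of $\rho$ to $\Pi_*$ has a nondegenerate critical point at $\beta\mathbf 1$. For small support, stationary phase with parameters [16, Theorem 7.7.6] gives the bound $O(K^{-(d-1)/2})$ uniformly for $\Pi$ in a neighborhood of $\Pi_*$. After shrinking the support further, the gradient of $\rho|_\Pi$ is bounded away from zero on it, uniformly over all remaining hyperplanes. Repeated integration by parts gives (2.9) for those.

*Proof of (2.7).* The bound for $\|g_K\|_2$ follows from Lemma 1(a) and Plancherel's theorem. For the other bound, use the Beta integral
$$B(\tau)=\int_\Sigma\prod_{j=1}^dt_j^{\beta-1+i\tau_j}\,dt_1\cdots dt_{d-1},\qquad \Sigma=\{t\in(0,\infty)^d:\ t_1+\dots+t_d=1\}.$$
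With the logarithm taken coordinatewise, it gives
$$J(\eta):=\int B(\tau)\hat F(\tau)e^{i\tau\cdot\eta}d\tau=\int_\Sigma F(\eta+\log t)\prod_{j=1}^dt_j^{\beta-1}\,dt_1\cdots dt_{d-1}.$$
Put $z_j=e^{-\eta_j}$ and $\ell(x)=\sum_{j=1}^dz_jx_j-x_0$. Write the last integral over $(0,\infty)^d$ with the factor $\delta(\sum t_j-1)$, and substitute $t_j=z_jx_j/x_0$. Then $\eta+\log t=y(x)$, and
$$\frac{dt}{t_1\cdots t_d}=\frac{dx}{w},\qquad \prod_{j=1}^dt_j^\beta=\frac{(z_1\cdots z_d)^\beta w^\beta}{x_0},\qquad \delta\Big(\sum t_j-1\Big)=x_0\,\delta(\ell).$$
Since $\nabla\ell=z+\mathbf 1$, it follows that
$$J(\eta)=\frac{(z_1\cdots z_d)^\beta}{|z+\mathbf 1|}\int_{\{\ell=0\}\cap\Delta}w^{\beta-1}F(y(x))\,dS.$$
The factor in front is at most $1$, because $d\beta<1$. Hence $\|J\|_\infty\le CK^{-(d-1)/2}$ by (2.9). Finally,
$$\check g_K(\eta)=K^{(d-1)/2}\int\hat\chi(\theta)J(\eta+\theta/K)\,d\theta,$$
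which proves (2.7).

*Proof of (2.8).* By Fubini's theorem,
$$\Psi[g_K](y)=\int e^{-|s|^2}e^{is\cdot y}F_s(y)\,ds,$$
where
$$F_s(y)=\int\chi(\tau/K)B(\tau)m(\tau+s)\hat F(\tau)e^{i\tau\cdot y}d\tau.$$
Lemma 1(a) gives $\|F_s\|_2\le Ce^{C|s|}$.

Fix $s$, and let $M_s=\kappa\chi e^{-is\cdot v}\in C_c^\infty(\mathbf R^d)$. Since $v$ is homogeneous of degree zero, Lemma 1(b) shows that
$$F_s(y)=\int\hat M_s(\theta)F(y+\theta/K)\,d\theta+o(1)\quad\text{in }L_2.$$
For each $\theta$, the function $e^{-iK\varphi}F(\cdot+\theta/K)$ has norm $\|\psi\|_2$ and converges in $L_2$ to $\psi e^{i\theta\cdot\nabla\varphi}$. Dominated convergence in $\theta$ gives $e^{-iK\varphi}F_s\to\psi M_s(\nabla\varphi)$ in $L_2$. Dominated convergence in $s$ then gives
$$e^{-iK\varphi}\Psi[g_K]\to\kappa\pi^{d/2}\psi\,\chi(\nabla\varphi)\,e^{-|y-v(\nabla\varphi)|^2/4}\quad\text{in }L_2(\mathbf R^d).$$
The limit is understood to be zero where $\chi(\nabla\varphi)=0$.

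We have $w^{\beta-1}dx=w^\beta dy$ and $\int w^{2\beta}dy=\int_\Delta w^{2\beta-1}dx<\infty$. Therefore
$$e^{-iK\rho}H[g_K]\to\kappa h\quad\text{in }L_1(\Delta),$$
where $h\in C_c^\infty(\Delta)$ is nonnegative and not identically zero, and $\partial_1\rho>0$ on its support. Integrating by parts $q$ times, we find
$$\int T(e^{-i\lambda K\rho})g_K\,d\tau=(-K)^{-q}\int_\Delta\partial_1^q(e^{-i\lambda K\rho})H[g_K]\,dx=\kappa\int_\Delta(i\lambda\partial_1\rho)^q\,h\,e^{i(1-\lambda)K\rho}dx+o(1).$$
For $\lambda=1$, the main term is a nonzero constant $c_*$. For $\lambda\ne1$, one more integration by parts shows that it tends to zero. ∎

## 3. Main results

For $f\in C(\mathbf I^d)$, the modulus of continuity is
$$\omega(f,t)=\sup\{|f(x)-f(x')|:\ x,x'\in\mathbf I^d,\ |x-x'|\le t\}.$$
The error of best approximation is
$$E_n(f)_p=\inf_{N\in\mathcal N_n^\sigma}\|f-N\|_{L_p(\mathbf I^d)}.$$
It is nondecreasing in $p$. A lower bound for $p=2$ therefore holds for all $2\le p\le\infty$, and also for the pointwise supremum norm used in [4].

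Call a real function $\rho\in C(\mathbf I^d)$ *curved* if it is $C^\infty$ near some interior point $x^*$, with $\nabla\rho(x^*)\ne0$, and its Hessian at $x^*$ is nondegenerate on $\nabla\rho(x^*)^\perp$. Geometrically, one level surface has nonzero Gaussian curvature at one point. The functions $|x-u|$ and $|x-u|^2$ are curved for every $u\in\mathbf R^d$.

**Theorem 1.** *Let $d\ge2$, let $\sigma$ be admissible, and let $\rho$ be curved.*

*(i) There are $c,K_0>0$ such that*
$$E_n(\cos K\rho)_2\ge c\qquad\text{whenever }K\ge K_0\text{ and }n\le cK^d. \tag{3.1}$$

*(ii) For every $\alpha>0$, there is $c_\alpha>0$ such that the function $f_\alpha=\sum_{j=0}^\infty2^{-j\alpha}\cos(2^j\rho)$ satisfies*
$$E_n(f_\alpha)_2\ge c_\alpha n^{-\alpha/d}\qquad\text{for all }n\ge1. \tag{3.2}$$

**Proof.** By rotating, shrinking and translating, choose an invertible affine map $A$ with the following properties:

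- $A(\beta\mathbf 1)=x^*$.
- $A(\overline\Delta)$ lies in an open subset of $\mathbf I^d$ on which $\rho$ is smooth.
- The gradient of $\rho\circ A$ at $\beta\mathbf 1$ is a positive multiple of $\mathbf 1$.

Then $\rho\circ A=\lambda_0\tilde\rho$, where $\lambda_0>0$ and $\tilde\rho$ satisfies the hypotheses of Lemma 4. Composition with $A$ preserves $\mathcal N_n^\sigma$ and changes $L_2$ norms by a fixed factor. It is thus enough to bound the error on $\Delta$.

Take $g_K$ from Lemma 4 for $\tilde\rho$, and put $\Lambda_K(f)=\int Tf\,g_K\,d\tau$. Let $N\in\mathcal N_n^\sigma$ and $n\le K^d$. By (2.3), (2.4) and (2.7),
$$\begin{aligned}|\Lambda_K(f)|&\le|\Lambda_K(f-N)|+|\Lambda_K(N)|\\&\le C\|f-N\|_{L_2(\Delta)}+C(n/K^d)^{1/2}\big(\|Tf\|+\|T(f-N)\|\big)\\&\le C_1\|f-N\|_{L_2(\Delta)}+C_1(n/K^d)^{1/2}\|Tf\|.\end{aligned} \tag{3.3}$$

For (i), take $f=\cos K\tilde\rho$. Then $\|Tf\|\le C$ by (2.3), and $\Lambda_K(f)\to c_*/2$ by (2.8). If $K$ is large and $n/K^d$ is below a small constant, (3.3) gives
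$$\|f-N\|_{L_2(\Delta)}\ge\frac{|c_*|}{4C_1}.$$
Rescaling $K$ by $\lambda_0$ proves (3.1).

For (ii), carry out the construction with $q>\alpha$. Let $k\in\mathbf N$ be large, put $K=\lambda_02^k$, and take
$$f=2^{k\alpha}f_\alpha\circ A=\sum_{l\ge-k}2^{-l\alpha}\cos(2^lK\tilde\rho).$$
Since $2^lK\ge\lambda_0$, the two inequalities in (2.3) give
$$\|T\cos(2^lK\tilde\rho)\|\le C\min(1,2^{lq}).$$
The series $\sum_{l\in\mathbf Z}2^{-l\alpha}\min(1,2^{lq})$ converges. Hence $\|Tf\|\le C$, and we may pass to the limit term by term in $\Lambda_K(f)$. By (2.8), only the term $l=0$ survives, so $\Lambda_K(f)\to c_*/2$.

As before, (3.3) yields $E_n(f_\alpha)_2\ge c2^{-k\alpha}$ whenever $k\ge k_0$ and $n\le c2^{kd}$. Given $n$, the least such $k$ satisfies $2^k\le Cn^{1/d}$. This proves (3.2). ∎

We now turn to smoothness classes. For an integer $r\ge1$, let $U_p^r$ be the unit ball of $W_p^r(\mathbf I^d)$ for the norm $\max_{|\mu|\le r}\|\partial^\mu f\|_p$. For a continuous, nondecreasing, concave function $\Omega$ on $[0,\infty)$ with $\Omega(0)=0$, let $U^\Omega$ be the set of $f$ with $\omega(f,t)\le\Omega(t)$ for all $t$.

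We use the following upper bound from [6]. If $\sigma(t)=t_+^k$ with an integer $k\ge0$, if $2\le p\le\infty$, and if $r\le k+(d+1)/2$, then
$$E_n(f)_p\le Cn^{-r/d}\qquad(f\in U_p^r). \tag{3.4}$$
Every continuous $f$ is within $C\omega(f,\delta)$ of a function with Lipschitz constant $C\omega(f,\delta)/\delta$, and constants belong to $\mathcal N_n^\sigma$. So the case $r=1$, $p=\infty$ gives, for these activations, the Jackson-type inequality
$$E_n(f)_\infty\le C\omega(f,n^{-1/d}). \tag{3.5}$$

**Theorem 2.** *Let $d\ge2$, let $\sigma$ be admissible, and let $2\le p\le\infty$. For every integer $r\ge1$, every $\Omega$ as above and all $n\ge1$,*
$$\sup_{f\in U^\Omega}E_n(f)_p\ge c\,\Omega(n^{-1/d}),\qquad \sup_{f\in U_p^r}E_n(f)_p\ge c_r\,n^{-r/d}. \tag{3.6}$$
*Here $c$ depends only on $d,\sigma$, and $c_r$ only on $d,\sigma,r$. Both bounds remain true if the suprema are restricted to functions of $|x|$.*

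*For $\sigma(t)=t_+^k$ with an integer $k\ge0$, the first bound is the exact order. So is the second when $r\le k+(d+1)/2$.*

**Proof.** Take $\rho(x)=|x|^2$ and $K=Dn^{1/d}$, with a constant $D\ge1$ so large that (3.1) applies for every $n$. The function
$$f=\frac{\Omega(1/K)}{2\sqrt d}\cos K\rho$$
satisfies $\omega(f,t)\le\Omega(1/K)\min(1,Kt)\le\Omega(t)$. Concavity also gives $\Omega(1/K)\ge\Omega(n^{-1/d})/D$. The first bound now follows from (3.1).

For the second bound, a fixed positive multiple of $K^{-r}\cos K\rho$ belongs to $U_\infty^r\subset U_p^r$, and (3.1) applies again. The matching upper bounds are (3.4) and (3.5). ∎

## 4. Two examples

The first example compares the networks (1.1) and (1.2). Let $\sigma$ be the Heaviside function and let $u$ be the center of $\mathbf I^d$. For the partition with a single cell, the distance of [4] is $\overline d(x,u)=|x-u|$. Fix $0<\alpha<1$ and put
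$$W(t)=\sum_{j\ge0}2^{-j\alpha}\cos(2^jt),\qquad f(x)=W(|x-u|).$$
Both functions are Hölder continuous with exponent $\alpha$, since $\sum_j2^{-j\alpha}\min(2,2^jt)\le Ct^\alpha$. With $r_i=i\sqrt d/(2n)$, the function
$$W(0)+\sum_{i=1}^n\big(W(r_i)-W(r_{i-1})\big)\,\sigma(|x-u|-r_i)$$
has the form (1.2) and approximates $f$ uniformly within $Cn^{-\alpha}$. For ordinary networks, (3.2) and (3.5) give
$$E_n(f)_p\asymp\omega(f,n^{-1/d})\asymp n^{-\alpha/d},\qquad2\le p\le\infty.$$
Thus accuracy $\varepsilon$ takes $O(\varepsilon^{-1/\alpha})$ neurons fed with the distance, while the least number of ordinary neurons is of order $\varepsilon^{-d/\alpha}$. By (3.5), no function with Hölder exponent $\alpha$ requires a larger order.

The second example shows that neither hypothesis of Theorem 1 can be dropped. Again let $0<\alpha<1$. The function $\rho(x)=(x_1^2+\dots+x_{d-1}^2)^{1/2}$ has level surfaces with exactly one flat direction. The Jackson-type inequality in $d-1$ variables gives $E_n(f_\alpha)_\infty\le Cn^{-\alpha/(d-1)}$ for Heaviside networks, so (3.2) fails for this $\rho$.

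As for the activation, Maiorov and Pinkus [17] constructed an analytic sigmoidal function for which three neurons approximate any continuous ridge function on the cube arbitrarily well. A polynomial of degree $k$ is a sum of $O(k^{d-1})$ ridge functions. With their activation, every function with Hölder exponent $\alpha$ therefore has error $O(n^{-\alpha/(d-1)})$. So the lower bounds cannot hold for all bounded sigmoidal functions.

## 5. Conclusion

For admissible activation functions and $2\le p\le\infty$, ordinary FNNs cannot improve the worst-case order $\omega(f,n^{-1/d})$ of [4] by more than a constant factor, even with unrestricted weights. For Heaviside and ReLU$^k$ networks this order is exact. It is already attained by functions of one Euclidean distance, for which a distance layer can reduce the number of Heaviside neurons to its $d$-th root. The proof does not cover $p<2$, nor the logistic function, which has infinitely many complex poles.

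## References

[1] G. Cybenko, Approximation by superpositions of a sigmoidal function, Math. Control Signals Syst. 2 (1989) 303–314.

[2] M. Leshno, V.Ya. Lin, A. Pinkus, S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks 6 (1993) 861–867.

[3] D.B. Chen, Degree of approximation by superpositions of a sigmoidal function, Approx. Theory Appl. 9 (1993) 17–28.

[4] S. Lin, Y. Rong, Z. Xu, Multivariate Jackson-type inequality for a new type neural network approximation, Appl. Math. Modell. (2014), doi:10.1016/j.apm.2014.05.018.

[5] P.P. Petrushev, Approximation by ridge functions and neural networks, SIAM J. Math. Anal. 30 (1998) 155–189.

[6] T. Mao, J.W. Siegel, J. Xu, Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform, arXiv:2408.10996.

[7] V.E. Maiorov, R. Meir, On the near optimality of the stochastic approximation of smooth functions by neural networks, Adv. Comput. Math. 13 (2000) 79–103.

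[8] S. Goebbels, On sharpness of error bounds for multivariate neural network approximation, Ric. Mat. 71 (2022) 633–653.

[9] V.N. Konovalov, D. Leviatan, V.E. Maiorov, Approximation by polynomials and ridge functions of classes of $s$-monotone radial functions, J. Approx. Theory 152 (2008) 20–51.

[10] C.K. Chui, S.-B. Lin, D.-X. Zhou, Deep neural networks for rotation-invariance approximation and learning, Anal. Appl. 17 (2019) 737–772.

[11] R. Eldan, O. Shamir, The power of depth for feedforward neural networks, in: Conference on Learning Theory, 2016, pp. 907–940.

[12] G. Ongie, R. Willett, D. Soudry, N. Srebro, A function space view of bounded norm infinite width ReLU nets: the multivariate case, in: International Conference on Learning Representations, 2020.

[13] Y. Wang, Sharp approximation rates for shallow ReLU neural networks on critical Besov classes, arXiv:2609.06418.

[14] P. Borwein, T. Erdélyi, Pointwise Remez- and Nikolskii-type inequalities for exponential sums, Math. Ann. 316 (2000) 39–60.

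[15] B.C. Carlson, Special Functions of Applied Mathematics, Academic Press, New York, 1977.

[16] L. Hörmander, The Analysis of Linear Partial Differential Operators I, second ed., Springer-Verlag, Berlin, 1990.

[17] V. Maiorov, A. Pinkus, Lower bounds for approximation by MLP neural networks, Neurocomputing 25 (1999) 81–91.
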